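# History independence and entropy collapse in mean teacher unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean teacher algorithm unlearns data while tying the model to a moving average of its own weights. We ask whether its output is determined by what was forgotten, or also by how it was forgotten. For linear softmax models, exactly one token divergence with the local geometry of KL makes the output independent of the history. With this *mirrored KL*, every convergent run ends at the least damaged model that has the resulting predictions on the forget set. The KL and quadratic KL penalties in current use are irreversible, even for deep networks. In linear models with a smooth feature density, we show that they convert the accumulated penalty into weight norm at an explicit rate. As a result, unlearning a confident model with random labels and any small fixed loss weight $\alpha$ drives its entropy on the protected data to zero like $(\alpha^2t)^{-1/3}$. The mirrored KL removes this collapse and needs no additional forward pass.

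## 1 Introduction

Unlearning methods for language models typically optimize a loss on a forget set, together with a penalty that protects the predictions on other data. Klochkov (2025) computes this penalty against a mean teacher (Tarvainen & Valpola, 2017), which is an exponential moving average of the past weights. His main theorem states that, for a small loss weight $\alpha$, the iterates follow a damped natural gradient descent for $O(1/\alpha)$ steps, with error $O(\alpha\log(1/\alpha))$.

A frozen reference pulls the model back to its starting point, but a mean teacher does not. Suppose that we suppress some predictions and later restore them. Do we get the original model back? More generally, if two runs end with the same predictions on the forget set, do they agree elsewhere? This matters when requests arrive sequentially, because any residue left by a request can accumulate.

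The analyses that we know cannot answer this question. The theorem of Klochkov (2025) sees only the Hessian of the divergence, as does the stability analysis of Zhang & Ba (2026) for moving anchors in reinforcement learning. We show that divergences with the same Hessian can behave in opposite ways. One explicit divergence gives the discrete algorithm, momentum included, an exact conservation law (Theorem 3.1). No other divergence makes it history independent (Theorem 3.2). For the usual ones, the residue has a definite sign and can grow without bound (Theorem 4.1). None of these results restricts the number of steps.

Several ideas come from earlier work. Mirror descent converges to a Bregman projection because its dual variable moves in the span of the gradients (Gunasekar et al., 2018), and it corresponds to natural gradient flow in a Hessian metric (Gunasekar et al., 2021). Lee & Toner (2026) characterize order invariant gradient flows, but exclude learners with additional state, such as a teacher. Drift caused by noise acting through third derivatives is known for SGD on a fixed loss (Blanc et al., 2020; Li et al., 2022). Our drift estimate holds along each trajectory and takes no small step limit. Liu et al. (2026) obtain an exponent $1/3$ from the low temperature expansion of softmax, for a model that learns a fixed peaked target. Our exponent has the same analytic origin, although no target here asks for confidence.

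Zucchet & Linderman (2026) prove that forward KL distillation from a fixed teacher raises entropy. They also observe collapse in self-distillation with reverse KL and a privileged teacher. We find that with a mean teacher both directions of KL lower entropy, however close the student stays to the teacher.

Our results are theoretical. They concern damage to the protected predictions, rather than closeness to a retrained model.

## 2 Set-up and description of the question

A model with weights $\theta\in\mathbb R^N$ has logits $h(x;\theta)\in\mathbb R^K$, with $K\ge2$, and predictions $p_\theta(x)=\mathrm{sf}(h(x;\theta))$, where $\mathrm{sf}$ is the softmax. Let $S_h=\mathrm{Diag}(\mathrm{sf}(h))-\mathrm{sf}(h)\mathrm{sf}(h)^\top$. We write $\mathbb E_x$ for the average over the protected (pretraining) contexts, and $D_f$ for a finite set of forget contexts.

A *divergence* is a $C^2$ function $\mathcal D(\theta,\theta')\ge0$ that vanishes on the diagonal. The mean teacher algorithm is

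$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta\{f_t+\nabla_\theta\mathcal D(\theta_t,\theta_t')+\lambda(\theta_t-\theta_t')\}+\mu(\theta_t-\theta_{t-1}),\\
\theta'_{t+1}&=(1-\eta\kappa)\theta_t'+\eta\kappa\theta_{t+1},
\end{aligned}\tag{1}
$$

with $\theta_{-1}=\theta'_{-1}=\theta'_0=\theta_0$. Here $f_t=\alpha_t\nabla L_t(\theta_t)$ is the weighted gradient of the unlearning loss, and both the loss and its weight may change at every step. We assume $\eta>0$, $0<\eta\kappa<1$, $\lambda\ge0$ and $0\le\mu<1$. Set

$$
b=\frac{\eta\kappa}{1-\eta\kappa},\qquad \bar\lambda=\lambda+\frac{(1-\mu)b}{\eta},\qquad u_t=\theta_t-\theta_t',\qquad F_t=\nabla_\theta\mathcal D(\theta_t,\theta_t').
$$

The constant $\bar\lambda$ is the effective damping found by Klochkov (2025). In this notation, (1) is equivalent to

$$
\theta'_t-\theta'_{t-1}=bu_t,\qquad (1+b)(u_{t+1}-u_t)-\mu(u_t-u_{t-1})=-\eta(\bar\lambda u_t+F_t+f_t).\tag{2}
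$$

### Linear models

A *linear model* has $h(x;\theta)=J_x\theta$, where $J_x$ has finite moments of all orders. After a shift of the origin, this includes the linearization of any network with a linear output layer. Define

$$
\psi(\theta)=\mathbb E_x\log\sum_y e^{h(x;\theta)_y},\qquad H=\nabla^2\psi,\qquad \Phi(\theta)=\psi(\theta)+\tfrac{\bar\lambda}2\|\theta\|^2 .
$$

Then $H$ is the Gauss-Newton Hessian. Some statements use the step size condition

$$
\eta\Lambda\le(1-\mu)^2,\qquad \Lambda:=\bar\lambda+\sup_\theta\|H(\theta)\|.\tag{3}
$$

Let $W$ be the span of the vectors $J_x^\top(e_y-e_{y'})$ with $x\in D_f$. Let $P$ be the orthogonal projector onto $W$, and let $Q=I-P$. Two models make the same predictions on $D_f$ exactly when they have the same $P\theta$.

Every loss that depends only on these predictions has its gradient in $W$. Conversely, every vector in $W$ is the gradient, at any given point, of a nonnegative combination of the NLUL losses $-\log(1-p_\theta(x)_y)$ used by Klochkov (2025). Indeed, their logit gradients are positive multiples of $e_y-p_\theta(x)$, and these vectors positively span $\mathbf 1^\perp$. We therefore call any solution of (1) with $f_t\in W$ a *run*.

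We call the algorithm **history independent** if any two convergent runs from the same $\theta_0$, whose limits make the same predictions on $D_f$, have the same limit. The natural candidate for this limit is the *least damaged model*

$$
\Pi(\theta)=\arg\min_{\vartheta:\,P\vartheta=P\theta}\mathrm{Dam}(\vartheta),\qquad 
\mathrm{Dam}(\vartheta)=\mathbb E_x KL(p_{\theta_0}\|p_\vartheta)+\tfrac{\bar\lambda}2\|\vartheta-\theta_0\|^2 .
$$

Note that $\nabla\mathrm{Dam}(\vartheta)=\nabla\Phi(\vartheta)-\nabla\Phi(\theta_0)$. The damped natural gradient flow conserves $Q\nabla\Phi$, so it always satisfies $\theta=\Pi(\theta)$.

### The usual divergences

A *token divergence* is a divergence $d(h,h')$ on logits that depends only on $\mathrm{sf}(h)$ and $\mathrm{sf}(h')$. It gives $\mathcal D(\theta,\theta')=\mathbb E_x d(h(x;\theta),h(x;\theta'))$. We index four of them by a number $c$. All four have Hessian $S_h$ in the first argument on the diagonal. The last column refers to a linear model, with $u=\theta-\theta'$.

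| $c$ | Name | $d(h,h')$ | $\nabla_\theta\mathcal D$ |
|---|---|---|---|
| 0 | teacher QKL | $\frac12(h-h')^\top S_{h'}(h-h')$ | $H(\theta')u$ |
| 1 | forward KL | $KL(\mathrm{sf}(h')\,\Vert\,\mathrm{sf}(h))$ | $\nabla\psi(\theta)-\nabla\psi(\theta')$ |
| 2 | KL | $KL(\mathrm{sf}(h)\,\Vert\,\mathrm{sf}(h'))$ | $H(\theta)u$ |
| 3 | QKL | $\frac12(h-h')^\top S_{h}(h-h')$ | $H(\theta)u+\frac12\nabla^3\psi(\theta)[u,u]$ |

Klochkov (2025) uses the last two. His quadratic KL (QKL) omits the factor $\frac12$, which amounts to rescaling the hyperparameters. In all four cases, Taylor expansion gives

$$
\nabla_\theta\mathcal D(\theta,\theta')=H(\theta')u+\tfrac c2\nabla^3\psi(\theta')[u,u]+O\Big(\|u\|^3\sup_{[\theta',\theta]}\|\nabla^4\psi\|\Big).\tag{4}
$$

## 3 Mirrored KL and its conservation law

We define the **mirrored KL** (MKL) by

$$
MKL(h,h')=\frac1{b^2}\,KL\Big(\mathrm{sf}(h')\ \Big\|\ \mathrm{sf}\big(h'-b(h-h')\big)\Big).\tag{5}
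$$

It compares the teacher with a point on the side opposite to the student. It is convex in $h$, and it also has Hessian $S_h$ on the diagonal. Its gradient in $h$ is $b^{-1}\{\mathrm{sf}(h')-\mathrm{sf}(h'-b(h-h'))\}$.

To see where it comes from, consider a linear model and set

$$
Z_t=\nabla\Phi(\theta'_{t-1})+\tfrac b\eta\{(1+b)u_t-\mu u_{t-1}\},\qquad Z_0=\nabla\Phi(\theta_0).
$$

For any divergence, (2) gives the exact balance

$$
Z_{t+1}-Z_t=-bf_t-\mathcal E_t,\qquad \mathcal E_t:=bF_t-\{\nabla\psi(\theta_t')-\nabla\psi(\theta_t'-bu_t)\}.\tag{6}
$$

For MKL we have $\mathcal E_t=0$. Hence $QZ_t$ is conserved along every run.

**Theorem 3.1.** *Consider any run in a linear model with the divergence MKL.*

1. *If $\theta_t\to\theta_\infty$, then*
$$
\nabla\Phi(\theta_\infty)=\nabla\Phi(\theta_0)-b\sum_t f_t,\qquad \theta_\infty=\Pi(\theta_\infty).
$$
*In particular, the algorithm is history independent.*
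2. *Under (3), the run converges whenever $\sum_t f_t$ does. Moreover, there are $C$ and $\rho<1$, depending only on the hyperparameters and $\Lambda$, such that every run satisfies, for all $t$,*
$$
\|\theta_t-\Pi(\theta_t)\|\le C\sum_{s<t}\rho^{t-s}\|f_s\| .
$$

The loss weights do not have to be small. If $\|f_t\|=O(\alpha)$, the student stays within $O(\alpha)$ of a least damaged model forever. Once the requests stop, the distance decays geometrically. The proof is in Appendix A.

### Uniqueness

We can also ask about undoing requests in a nonlinear model. Call the algorithm **reversible** if, from every $\theta_0$, every convergent solution of (1) with a finitely supported sequence $f_t\in\mathbb R^N$ and $\sum_t f_t=0$ has limit $\theta_0$. In words, a request is revoked by feeding back its gradients with the opposite sign. Plain SGD with momentum has this property. Below, $B_\psi(\vartheta,\theta')=\psi(\vartheta)-\psi(\theta')-\nabla\psi(\theta')^\top(\vartheta-\theta')$.

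**Theorem 3.2.**

1. *Let $d$ be a token divergence with Hessian $S_h$ on the diagonal, and let $\eta\bar\lambda\le(1-\mu)^2$. The algorithm is history independent in every linear model if and only if $d=MKL$.*
2. *Let $\mathcal D$ be any divergence on $\mathbb R^N$, with no assumption on the model. The algorithm is reversible if and only if, for some convex $C^2$ function $\psi$,*
$$
\mathcal D(\theta,\theta')=b^{-2}B_\psi\big(\theta'-b(\theta-\theta'),\,\theta'\big).\tag{7}
$$

Thus the Hessian and the teacher's rate determine the divergence completely, even far from the diagonal.

**Corollary 3.3.** *Consider a smooth network with a trainable linear output layer, and a finite protected set on which the input to that layer is not always zero. None of the four usual divergences makes the algorithm reversible.*

Both statements are proved in Appendix B.

### Implementation details

MKL uses the same student and teacher logits as KL. Minibatches of forget data are covered by Theorem 3.1, since $f_t$ is arbitrary. If the protected data are also resampled independently at each step, then (6) shows that $QZ_t$ becomes a martingale. It has no drift, but it is no longer constant. We do not treat gradient clipping.

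## 4 Entropy collapse under the usual divergences

For the four usual divergences, (4) and (6) give

$$
\mathcal E_t=\frac{b(b+c)}2\,\nabla^3\psi(\theta_t')[u_t,u_t]+O\big(\|u_t\|^3\sup\|\nabla^4\psi\|\big),\tag{8}
$$

where the supremum is over the segment from $\theta'_{t-1}$ to $\theta_t$. The leading term is even in $u_t$, so opposite requests add their residues.

A two-token example explains the sign. Where the probability of a token exceeds $1/2$, it is concave in the logit. If the student's logit fluctuates around the teacher's, then its average probability is below the teacher's. Forward KL responds by raising the logit, and the teacher follows.

Let $\mathrm{Ent}(\theta)$ be the average entropy of $p_\theta(x)$ on the protected contexts. For a run, set

$$
\Gamma_t=\Big(\|\theta_0\|^3+\sum_{s<t}\|f_s\|^2\Big)^{1/3},\qquad M_t=\max_{s\le t}\|P\theta_s\| .
$$

**Theorem 4.1.** *Consider a linear model with $N\ge2$ and the divergence with index $c\in\{0,1,2,3\}$. Suppose that 1) the step size satisfies (3), and 2) on the protected contexts, $J_x\in\mathbb R^{K\times N}$ has a strictly positive density in the Schwartz class. Then there are $R,\delta>0$ such that every run with $\|\theta_0\|\ge R$ and $\|P\theta_t\|\le\delta\Gamma_t$ for all $t$ satisfies, uniformly in $t$,*

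$$
\|\theta_t\|\asymp\Gamma_t,\qquad \mathrm{Ent}(\theta_t)\asymp\Gamma_t^{-1},\tag{9}
$$

$$
\|\theta_t\|^2=\|\theta_0\|^2+\frac{2b(b+c)}{\bar\lambda}\sum_{s<t}\mathcal D(\theta_s,\theta_s')+O\big((1+M_t)\Gamma_t\big).\tag{10}
$$

*If $J_x$ has independent standard Gaussian entries, then $R>0$ can be chosen arbitrarily. The number $\delta$ and the implied constants depend only on the density, the hyperparameters and $R$.*

The condition on $P\theta_t$ excludes runs that collapse simply because the loss pushes the forget logits too far. It holds, for instance, when $\|P\theta_t\|\le\delta\|\theta_0\|$ for all $t$. Under this condition, (9) gives a sharp criterion: *the entropy tends to zero if and only if $\sum_t\|f_t\|^2=\infty$.* In that case the damage $\mathbb E_xKL(p_{\theta_0}\|p_{\theta_t})=B_\psi(\theta_t,\theta_0)$ tends to infinity, since $\psi$ is strictly convex.

Ordinary sampling noise is enough to produce this collapse. Consider unlearning with *random labels*, in the spirit of the mismatch loss of Yao et al. (2023). At each step we draw $x\in D_f$ and a token $y$ uniformly and independently, and we let $f_t$ be the gradient of $-\alpha\log p_\theta(x)_y$ at $\theta_t$.

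**Corollary 4.2.** *Suppose that assumptions 1) and 2) hold and that $W\neq\{0\}$. There are $R,\delta,C>0$ such that the following holds for random labels whenever $\|\theta_0\|\ge R$, $\|P\theta_0\|\le\delta\|\theta_0\|$ and $\alpha>0$ is sufficiently small. For each of the four usual divergences, with probability at least $1-Ce^{-1/\alpha}$,*

$$
\mathrm{Ent}(\theta_t)\asymp\big(\|\theta_0\|^3+\alpha^2t\big)^{-1/3}\qquad\text{for all }t,
$$

*with constants independent of $\alpha$. For MKL, in contrast, $\sup_t\mathbb E\|\theta_t\|<\infty$.*

A smaller constant $\alpha$ therefore only postpones the collapse, to times of order $\alpha^{-2}$. This is beyond the $O(1/\alpha)$ steps covered by the natural gradient approximation. The proofs are in Appendices C and D.

The experiments of Klochkov (2025) have $b\approx0.005$. The factor $b+c$ in (10) is then about $2$ for KL, $3$ for QKL, and $0.005$ for teacher QKL. Evaluating the covariance in QKL at the teacher thus reduces the coefficient about 600 times. MKL corresponds to $c=-b$, and it cancels all higher order terms as well.

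## 5 Conclusion

We summarize the answer as follows.

1. With the usual divergences, the output of the mean teacher depends on how the unlearning was carried out.
2. In linear models, the mirrored KL is the only token divergence with the same Hessian that removes this dependence. It returns exactly the least damaged model.
3. Under the assumptions of Theorem 4.1, the usual divergences turn the accumulated penalty into confidence, with exponent $1/3$.

We prove irreversibility for deep networks, but the least damage guarantee and the collapse law only for linear models. The collapse law also assumes a feature density, and its constants depend on the dimension. The sign and size of the drift in a large language model remain to be measured.

## A Proof of Theorem 3.1

Throughout the appendices, $C$ denotes a positive constant that may change from line to line.

### A.1 Momentum lemma for a varying Hessian

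The Hessian changes along a run, so a bound on the spectral radius of each step would not suffice. We use a common Lyapunov function.

**Lemma A.1.** *Suppose that $w_{-1}=w_0=0$ and*

$$
(1+b)(w_{t+1}-w_t)-\mu(w_t-w_{t-1})=-\eta(A_tw_t+e_t),
$$

*where the $A_t$ are symmetric, $\bar\lambda I\preceq A_t\preceq\Lambda I$, and $\eta\Lambda\le(1-\mu)^2$. Then $\|w_t\|\le C\sum_{s<t}\rho^{t-s}\|e_s\|$, where $C$ and $\rho<1$ depend only on the hyperparameters. Consequently,*

$$
\|w_t\|\le C\max_{s<t}\|e_s\|,\qquad \sum_{s\le t}\|w_s\|^2\le C\sum_{s<t}\|e_s\|^2 .
$$

*Proof.* Put $\bar\mu=\mu/(1+b)$, $v=w_t-w_{t-1}$, $q=(1-\bar\mu)w_t+\bar\mu v$ and $g=\eta A_tw_t/(1+b)$. When $e_t=0$, one step maps $(q,v)$ to $(q-g,\bar\mu v-g)$. The increment of $V=\|q\|^2+\|v\|^2$ is then

$$
-2(1-\bar\mu)w_t^\top g+2\|g\|^2-4\bar\mu v^\top g-(1-\bar\mu^2)\|v\|^2 .
$$

The step size condition gives $\|g\|^2\le\frac{(1-\bar\mu)^2}{1+b}w_t^\top g$. Therefore,

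$$
w_t^\top g\ge\frac{\|g\|^2}{(1-\bar\mu)^2}+\frac{b\eta\bar\lambda}{(1+b)^2}\|w_t\|^2 .
$$

We also have $4\bar\mu|v^\top g|\le\frac{2\bar\mu}{1-\bar\mu}\|g\|^2+2\bar\mu(1-\bar\mu)\|v\|^2$. After substituting both bounds, the terms in $\|g\|^2$ cancel, and the increment is at most $-C^{-1}\|w_t\|^2-(1-\bar\mu)^2\|v\|^2$.

Since $V\asymp\|w_t\|^2+\|v\|^2$, the norm $\sqrt V$ contracts by a fixed factor $\rho<1$. The term $e_t$ adds at most $C\|e_t\|$ to this norm. Iterating gives the first bound, and Young's convolution inequality gives the other two. ∎

### A.2 Remaining proof of Theorem 3.1

Since $\nabla\Phi$ is $\Lambda$-Lipschitz, for any divergence we have

$$
\|Z_t-\nabla\Phi(\theta_t)\|+\|Z_t-\nabla\Phi(\theta_t')\|\le C(\|u_t\|+\|u_{t-1}\|).\tag{11}
$$

For MKL, (6) gives $Z_t=\nabla\Phi(\theta_0)-b\sum_{s<t}f_s$. If $\theta_t$ converges, then its moving average has the same limit, so $u_t\to0$. This proves the first identity. Applying $Q$ gives $Q\nabla\mathrm{Dam}(\theta_\infty)=0$, which is the optimality condition for $\theta_\infty=\Pi(\theta_\infty)$.

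For part 2, write $F_t=\bar H_tu_t$, where $\bar H_t=\int_0^1H(\theta_t'-sbu_t)\,ds$. Lemma A.1 applied to (2) gives $\|u_t\|\le C\sum_{s<t}\rho^{t-s}\|f_s\|$. By strong convexity of $\mathrm{Dam}$ on $\theta_t+W^\perp$,

$$
\bar\lambda\|\theta_t-\Pi(\theta_t)\|\le\|Q\nabla\mathrm{Dam}(\theta_t)\|=\|Q(\nabla\Phi(\theta_t)-Z_t)\| .
$$

The stated bound follows from (11). Finally, if $\sum f_t$ converges, then $Z_t$ converges and $u_t\to0$. So $\nabla\Phi(\theta_t)$ converges, and by strong convexity so does $\theta_t$. ∎

## B Proof of Theorem 3.2

We show that each of the two properties forces a certain sum along the teacher's path to telescope.

### B.1 A lemma on closed paths

For a divergence $\mathcal D$ on a Euclidean space, define

$$
\omega(z,y)=\bar\lambda(y-z)+b\,\nabla_\theta\mathcal D\big(y+(y-z)/b,\ y\big).
$$

Along a solution of (1), we have $\omega(\theta'_{t-1},\theta'_t)=b(\bar\lambda u_t+F_t)$.

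**Lemma B.1.** *Suppose that every finite path $z_0,\dots,z_T$ with $\sum_t\omega(z_{t-1},z_t)=0$ satisfies $z_T=z_0$. Then $\mathcal D$ has the form (7), where $\nabla^2\psi(z)=\nabla_\theta^2\mathcal D(z,z)$.*

*Proof.* Since $\nabla_\theta\mathcal D$ vanishes on the diagonal, $\omega(z,z)=0$, and

$$
G(z):=\partial_y\omega(z,y)|_{y=z}=\bar\lambda I+\nabla^2_\theta\mathcal D(z,z)\succeq\bar\lambda I .
$$

Fix $z$. By the inverse function theorem, the image of $\omega(z,\cdot)$ contains a neighborhood of zero. For $y,y'$ in a small ball around $z$, put $e=\omega(z,y)+\omega(y,y')+\omega(y',z)$, and choose $z'$ with $\omega(z,z')=-e$. The path $z,y,y',z,z'$ has zero sum. Hence $z'=z$ and $e=0$.

Taking $y'=y$ gives $\omega(y,z)=-\omega(z,y)$. It follows that $\omega(y,y')=\omega(z,y')-\omega(z,y)$ on the ball. Differentiating at $y'=y$ shows that $G$ is the Jacobian of $\omega(z,\cdot)$ there. The space is simply connected and $G$ is symmetric, so $G=\nabla^2\Phi$ for a globally defined, strongly convex $\Phi$. Within each of these balls,

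$$
\omega(y,y')=\nabla\Phi(y')-\nabla\Phi(y).\tag{12}
$$

Now take arbitrary $y,y'$. Since $\nabla\Phi$ is onto, there is $y''$ with $\nabla\Phi(y'')=\nabla\Phi(y')-\omega(y,y')$. Jump from $y$ to $y'$, and then follow the segment to $y''$ in steps short enough for (12) to apply. This path has zero sum, so $y''=y$. Thus (12) holds for all pairs.

With $\psi=\Phi-\frac{\bar\lambda}2\|\cdot\|^2$, identity (12) reads $b\nabla_\theta\mathcal D(z+u,z)=\nabla\psi(z)-\nabla\psi(z-bu)$. Integrating in $u$ gives (7). ∎

### B.2 Remaining proof of Theorem 3.2

Given a finite path $z_0,\dots,z_T$, we extend it by constants on both sides and set $u_t=(z_t-z_{t-1})/b$.

**Part 2.** If (7) holds, then (6) holds with this $\psi$ and with $\mathcal E_t=0$. A convergent solution with $\sum f_t=0$ therefore has $\nabla\Phi(\theta_\infty)=\nabla\Phi(\theta_0)$, and so $\theta_\infty=\theta_0$.

Conversely, take any finite path, put $\theta'_t=z_t$ and $\theta_t=z_t+u_t$, and define $f_t$ by (2). This sequence is finitely supported. Summing (2) gives $-b\sum f_t=\sum\omega(z_{t-1},z_t)$. Reversibility thus implies the hypothesis of Lemma B.1.

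**Part 1.** Sufficiency is Theorem 3.1. For necessity, let $\mathbb V=\mathbf 1^\perp\subset\mathbb R^K$ and $\theta=(\xi,\zeta)\in\mathbb V\times\mathbb V$. Take one forget context with logits $\xi$, and one protected context with logits $\xi+\zeta$. Then $W=\mathbb V\times\{0\}$, and both blocks of $\nabla_\theta\mathcal D$ equal $\nabla_hd$.

Build $\omega$ from $d$ on $\mathbb V$, and take a path $z_t$ in $\mathbb V$ with zero sum. Put $F_t=\nabla_hd(z_t+u_t,z_t)$. Let $(\zeta_t,\zeta_t')$ solve (1) from zero, with these divergence gradients and no forget gradient. The sequence $F_t$ is finitely supported, so Lemma A.1 with $A_t=\bar\lambda I$ shows that $\zeta_t-\zeta'_t$ decays geometrically. Hence $\zeta_t$ converges, and summing (2) gives $\bar\lambda\zeta_\infty=-b\sum F_t$.

Set $\xi_t=z_t+u_t-\zeta_t$ and $\xi_t'=z_t-\zeta_t'$. Choose $f_t\in W$ so that the first block also satisfies (1). We obtain a convergent run with

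$$
\bar\lambda(\xi_\infty-\xi_0)=\bar\lambda(z_T-z_0)+b\sum_tF_t=\sum_t\omega(z_{t-1},z_t)=0 .
$$

Its limit has the same forget predictions as the constant run. By history independence the two limits coincide, so $z_T=z_0$. Lemma B.1 now gives (7) with $\nabla^2\psi(h)=S_h$ on $\mathbb V$. Thus $\psi(h)=\log\sum_ye^{h_y}$ up to an affine function, and (7) becomes (5). ∎

**Proof of Corollary 3.3.** Restrict both arguments to a line along which only the output layer changes and some protected prediction varies. The logits are affine in the line parameter $s$. The restricted Hessian $q(s)$ is the average variance of their slopes under the model's predictions. It is positive, and it tends to zero as $s\to\infty$.

By (4), the derivative of the divergence along the line is $qu+\frac c2q'u^2+O(u^3)$. Formula (7) would give $qu-\frac b2q'u^2+O(u^3)$. Since $b+c>0$, reversibility would force $q'\equiv0$, which is a contradiction. ∎

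## C Proof of Theorem 4.1

For large weights, $\psi$ is nearly homogeneous of degree one. Its Hessian therefore decreases along rays, and this fixes the sign of the radial part of (8).

### C.1 Estimates for the log-partition function

**Lemma C.1.** *Assume the density condition and fix $r_*>0$. For $r=\|\theta\|\ge r_*$, with constants depending on $r_*$:*

- *(a) $\|\nabla^k\psi(\theta)\|\le Cr^{1-k}$ for $1\le k\le4$.*
- *(b) $-\nabla^3\psi(\theta)[\theta,u,u]=u^\top H(\theta)u+O(\|u\|^2/r^2)$.*
- *(c) $\mathrm{Ent}(\theta)\asymp1/r$, and $u^\top H(\theta)u\ge C^{-1}\|u\|^2/r$ for $u\perp\theta$.*
- *(d) If $r_*$ is large enough, or if $J_x$ is standard Gaussian, then $-\nabla^3\psi(\theta)[\theta,u,u]\ge C^{-1}\|u\|^2/r$ for $u\perp\theta$.*

*Proof.* Let $\nu$ be the density of $J=J_x$. For small $\xi$, put $B_\xi=I+\xi\theta^\top/r^2$, so that $B_\xi\theta=\theta+\xi$. For a function $g$ of at most linear growth, a change of variables gives

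$$
\mathbb E\,g(J(\theta+\xi))=\int g(J\theta)\,\nu(JB_\xi^{-1})\,|\det B_\xi|^{-K}\,dJ .
$$

The $k$-th derivative at $\xi=0$ of the product of the last two factors is bounded by $r^{-k}$ times a rapidly decreasing function of $J$, uniformly in $\theta/r$. Taking $g(h)=\log\sum_ye^{h_y}$, for which $|g(J\theta)|\le\log K+r\|J\|$, proves (a).

Taking $g(h)$ to be the entropy of $\mathrm{sf}(h)$, which is bounded, gives $\|\nabla^2\mathrm{Ent}\|\le C/r^2$. Since $\mathrm{Ent}=\psi-\theta^\top\nabla\psi$, we have $\nabla^2\mathrm{Ent}=-H-\nabla^3\psi[\theta]$. This proves (b).

For (c), let $\Delta_j\ge0$ be the gaps between the largest logit and the other $K-1$ logits. The entropy is at most $\sum_j(1+\Delta_j)e^{-\Delta_j}\le2\sum_je^{-\Delta_j/2}$. The difference of any two coordinates of $J\theta/r$ has a uniformly bounded density, so $\mathrm{Ent}(\theta)\le C/r$.

For the lower bounds, take a unit vector $u\perp\theta$ and write $h=J\theta$. The joint density of $(h/r,Ju)$ is bounded below on compact sets, uniformly in $\theta$ and $u$. Hence the event

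$$
|h_1-h_2|\le1,\qquad h_j\le\min(h_1,h_2)\ \text{ for } j\ge3,\qquad (Ju)_1-(Ju)_2\ge1
$$

has probability at least $C^{-1}/r$. On this event, $p=\mathrm{sf}(h)$ satisfies $p_1,p_2\ge1/(eK)$. So both the entropy and $(Ju)^\top S_h(Ju)\ge p_1p_2$ are bounded below by a constant. This proves (c).

For large $r_*$, (d) follows from (b) and (c). In the Gaussian case, let $m(r)=1-\mathbb E\|\mathrm{sf}(r\gamma)\|^2$ with $\gamma\sim\mathcal N(0,I_K)$. For $u\perp\theta$, the vectors $Ju$ and $J\theta$ are independent. Hence $u^\top H(\theta)u=m(r)\|u\|^2$ and $\nabla^3\psi(\theta)[\theta,u,u]=rm'(r)\|u\|^2$. With $p=\mathrm{sf}(r\gamma)$,

$$
m'(r)=-\mathbb E\sum_{j,k}p_jp_k(p_j-p_k)(\gamma_j-\gamma_k)<0 .
$$

By continuity, (d) also holds on every compact range of $r>0$. ∎

In the Gaussian case $\psi$ is radial, and the same computation gives $\nabla\psi(\theta)=m(r)\theta$.

### C.2 Remaining proof of Theorem 4.1

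**Notation.** Let $r_t=\|\theta'_t\|$, $n_t=\theta'_t/r_t$, $w_t=Qu_t$ and $U_t=\sum_{s\le t}\|u_s\|^2$. Fix $r_*$ for which Lemma C.1(d) holds; in the Gaussian case, take $r_*=R/4$. We will choose a small $\epsilon$, and then $\delta$ much smaller than $\epsilon$. In the general case, we take $R=\max(4r_*,2/\epsilon)$. The constants below do not depend on $\epsilon$ or $\delta$.

We prove by induction on $t$ that

$$
r_s\ge R/2,\qquad \max\{\|u_s\|,\|u_{s-1}\|,\|P\theta_s'\|\}\le\epsilon r_s\qquad\text{for all }s\le t.\tag{13}
$$

This holds for $t=0$. Assume that it holds for $t$. For $s\le t$, every point of the segment from $\theta'_{s-1}$ to $\theta_s$ then has norm between $r_s/2$ and $2r_s$, so Lemma C.1 applies there.

**Stage 1: the lag lies almost in $W$.** By Lemma C.1(a) and (4), $F_s=H(\theta_s')u_s+O(\epsilon\|u_s\|)$ for $s\le t$. We also have $\|QH(\theta_s')P\|\le C\epsilon$. In the general case, this follows from $\|H(\theta'_s)\|\le C/r_s$. In the Gaussian case, $H(\theta'_s)$ is a combination of $I$ and $n_sn_s^\top$ with bounded coefficients, and $\|Pn_s\|\le\epsilon$.

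Apply $Q$ to (2), which removes $f_s$. Lemma A.1 on $W^\perp$, with $A_s=\bar\lambda I+QH(\theta'_s)Q$ and $e_s=O(\epsilon\|u_s\|)$, gives

$$
\sum_{s\le t}\|w_s\|^2\le C\epsilon^2U_t,\qquad \max_{s\le t+1}\|w_s\|\le C\epsilon\max_{s\le t}\|u_s\| .\tag{14}
$$

The teacher is a convex combination of past students, so $\|P\theta'_s\|\le M_s$ and $\|Pu_s\|\le2M_s$. Together with (14), this yields

$$
\max_{s\le t+1}\|u_s\|\le3M_{t+1}\le3\delta\Gamma_{t+1}.\tag{15}
$$

Lemma A.1 on the whole space gives $U_t\le C\sum_{s<t}\|f_s\|^2+C\epsilon^2U_t$. In the other direction, (2) gives

$$
\|f_s\|\le C(\|u_{s+1}\|+\|u_s\|+\|u_{s-1}\|),\qquad s\le t.\tag{16}
$$

Therefore $U_t\asymp\sum_{s<t}\|f_s\|^2$.

**Stage 2: growth of the norm.** Let $Y_s=QZ_s/\bar\lambda$. By (6), $Y_{s+1}-Y_s=-Q\mathcal E_s/\bar\lambda$. By (8) and Lemma C.1(a), for $s\le t$,

$$
\mathcal E_s=\tfrac{b(b+c)}2\nabla^3\psi(\theta'_s)[u_s,u_s]+O(\|u_s\|^3/r_s^3),\qquad \|\mathcal E_s\|\le C\|u_s\|^2/r_s^2\le C\epsilon r_s.\tag{17}
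$$

Put $\varphi(r)=r$ in the general case, and $\varphi(r)=r+rm(r)/\bar\lambda$ in the Gaussian case. In both cases, $\varphi(0)=0$ and $1\le\varphi'\le\Lambda/\bar\lambda$. By (11) and (13),

$$
Y_s=\varphi(r_s)n_s+O(\epsilon r_s).\tag{18}
$$

In the general case we have used here that $\nabla\psi=O(1)=O(\epsilon r_s)$. Expanding $\|\cdot\|^3$ to first order, and using (17) and (18), we obtain

$$
\begin{aligned}
\|Y_{s+1}\|^3-\|Y_s\|^3&=-\tfrac3{\bar\lambda}\|Y_s\|\,Y_s^\top\mathcal E_s+O(r_s\|\mathcal E_s\|^2)\\
&=-\tfrac{3b(b+c)}{2\bar\lambda}\,\varphi(r_s)^2\,\nabla^3\psi(\theta'_s)[n_s,u_s,u_s]+O(\epsilon\|u_s\|^2).
\end{aligned}
$$

The radial component of the lag satisfies $|n_s^\top u_s|\le\|w_s\|+\epsilon\|u_s\|$. We apply Lemma C.1(d) to the component orthogonal to $n_s$, and Lemma C.1(a) to the remaining terms. Since $b+c>0$, for small $\epsilon$ we get

$$
C^{-1}\|u_s\|^2-C\|w_s\|\|u_s\|\le\|Y_{s+1}\|^3-\|Y_s\|^3\le C\|u_s\|^2 .
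$$

By (14) and Cauchy-Schwarz, $\sum_{s\le t}\|w_s\|\|u_s\|\le C\epsilon U_t$. Summing gives

$$
\|Y_{t+1}\|^3-\|Y_0\|^3\asymp U_t\asymp\sum_{s<t}\|f_s\|^2 .
$$

By (17) and (18), $\|Y_{t+1}\|=(1+O(\epsilon))\varphi(r_t)$ and $\|Y_0\|=(1+O(\epsilon))\varphi(r_0)$. Using the bounds on $\varphi'$, we conclude that

$$
r_t\asymp\Gamma_t,\qquad r_t\ge(1-C\epsilon)r_0 .\tag{19}
$$

**Stage 3: closing the induction.** By (15) and (16), $\Gamma_{t+1}^3\le\Gamma_t^3+C\delta^2\Gamma_{t+1}^2$. Since $\Gamma_{t+1}\ge r_*$, for small $\delta$ this gives $\Gamma_{t+1}\le2\Gamma_t\le Cr_t$. Hence $\|u_{t+1}\|$, $\|u_t\|$ and $\|P\theta'_{t+1}\|$ are all at most $C\delta r_t$. Also,

$$
r_{t+1}\ge r_t-b\|u_{t+1}\|\ge(1-C\delta)r_t\ge R/2 .
$$

For $\delta$ small compared with $\epsilon$, this proves (13) for $t+1$. So (13) and (19) hold for all $t$. Since $\|\theta_t\|\asymp r_t$, Lemma C.1(c) gives (9).

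**Stage 4: the exact coefficient.** Let $s\le t$. Since $\nabla\psi$ is bounded, (11) and (15) give $Y_s=\theta_s'+O(1+M_t)$. Taylor expansion gives $u_s^\top H(\theta'_s)u_s=2\mathcal D(\theta_s,\theta'_s)+O(\|u_s\|^3/r_s^2)$. Combining these with (17) and Lemma C.1(b),

$$
\begin{aligned}
\|Y_{s+1}\|^2-\|Y_s\|^2&=-\tfrac2{\bar\lambda}\theta_s'^\top\mathcal E_s+O\big((1+M_t)\|u_s\|^2/r_s^2\big)\\
&=\tfrac{2b(b+c)}{\bar\lambda}\mathcal D(\theta_s,\theta_s')+O\big((1+M_t)\|u_s\|^2/r_s^2\big).
\end{aligned}
$$

By Stage 1 and (19), $U_s\le Cr_s^3$. Therefore,

$$
\sum_{s\le t}\frac{\|u_s\|^2}{r_s^2}\le C\int_0^{U_t}U^{-2/3}\,dU\le C\Gamma_t .
$$

Finally, $\|Y_s\|^2=\|\theta_s\|^2+O((1+M_t)\Gamma_t)$ for $s=0$ and $s=t$. Summing over $s<t$ proves (10). ∎

## D Proof of Corollary 4.2

We check the hypothesis of Theorem 4.1 on an event of high probability. The constants in this section may depend on $D_f$, but not on $\alpha$ or $\theta_0$. Write $\mathbb E_t$ for the expectation given the first $t$ steps.

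**The forget logits stay small.** We have $\|f_t\|\le C\alpha$. The derivatives of $\psi$ of orders one to four are globally bounded, so $F_t=H(\theta_t')u_t+O(\|u_t\|^2)$. Lemma A.1 gives $\|u_t\|\le C(\alpha+\max_{s<t}\|u_s\|^2)$. For small $\alpha$, induction yields $\|u_t\|\le C\alpha$ and $\|\mathcal E_t\|\le C\alpha^2$.

Put $X_t=PZ_t/\bar\lambda$. By (11), $X_t=P\theta_t+O(1)$. By (6), its increments are $O(\alpha)$, with conditional mean $-(b\alpha/\bar\lambda)\nabla L(\theta_t)+O(\alpha^2)$, where

$$
L(\theta)=\frac1{|D_f|}\sum_{x\in D_f}\Big(\log\sum_ye^{(J_x\theta)_y}-\frac1K\sum_y(J_x\theta)_y\Big).
$$

This function is convex and Lipschitz, and it depends only on $P\theta$. Bounding the logarithm below by the largest logit gives $L(\theta)\ge C^{-1}\|P\theta\|$. By convexity,

$$
(P\theta)^\top\nabla L(\theta)\ge L(\theta)-L(0)\ge C^{-1}\|P\theta\|-\log K .
$$

Hence there is $C_1$ such that $\mathbb E_t\|X_{t+1}\|\le\|X_t\|-C^{-1}\alpha$ whenever $\|X_t\|\ge C_1$.

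We now use the exponential moment argument of Hajek (1982). Let $a=\max(C_1,\|X_0\|)$ and $V_t=\exp\{\sigma(\|X_t\|-a)/\alpha\}$, for a small constant $\sigma>0$. If $\|X_t\|\ge a$, then $\mathbb E_tV_{t+1}\le(1-\sigma/C+C\sigma^2)V_t$. Otherwise, $V_{t+1}\le C$. Thus $\sup_t\mathbb EV_t\le C$.

By Markov's inequality and a union bound, $V_t\le e^{1/\alpha}(1+t)^2$ for all $t$, except with probability $Ce^{-1/\alpha}$. On this event, since $\log(1+t)\le3t^{1/3}$,

$$
\|P\theta_t\|\le\|P\theta_0\|+C+C\alpha^{1/3}(\alpha^2t)^{1/3}\qquad\text{for all }t.\tag{20}
$$

**The squared gradients accumulate.** Since $W\neq\{0\}$, there are $x\in D_f$ and tokens $y,y'$ with $J_x^\top(e_y-e_{y'})\ne0$. The two corresponding values of $f_t$ differ by $\alpha$ times this vector. So $\|f_t\|\ge C^{-1}\alpha$ with conditional probability at least $1/(K|D_f|)$.

It follows that $\exp\{t/C-\alpha^{-2}\sum_{s<t}\|f_s\|^2\}$ is a supermartingale for a suitable $C$. By the maximal inequality, $\sum_{s<t}\|f_s\|^2\ge C^{-1}\alpha^2t-1$ for all $t$, except with probability $e^{-1/\alpha^2}$. For $R\ge2$, we then have $\Gamma_t^3\asymp\|\theta_0\|^3+\alpha^2t$.

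**Conclusion.** Take $\delta$ to be half of the value in Theorem 4.1. For large $R$ and small $\alpha$, (20) implies the hypothesis of that theorem, and (9) gives the claimed rate.

For MKL, the argument for $X_t$ applies with $\mathcal E_t=0$, and it gives $\sup_t\mathbb E\|P\theta_t\|<\infty$. Comparing $\Pi(\theta)$ with the feasible point $\theta_0+P(\theta-\theta_0)$ shows that

$$
\|\Pi(\theta)-\theta_0\|\le\sqrt{\Lambda/\bar\lambda}\;\|P(\theta-\theta_0)\| .
$$

By Theorem 3.1, $\|\theta_t-\Pi(\theta_t)\|\le C\alpha$. Hence $\sup_t\mathbb E\|\theta_t\|<\infty$. ∎
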